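# A CUBE-ROOT LAW FOR DETERMINISTIC MULTI-DIRECTIONAL METHODS IN STRONGLY CONVEX MINIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract**

A multi-directional method forms search directions from $p$ different matrices and performs the line searches in parallel. We study how fast such a method can be when the matrices are fixed and some unknown nonnegative combination of them gives a strongly convex objective the condition number $\kappa$. We present an algorithm that halves a given bound on the error in $\tilde O(\sqrt\kappa+(p\kappa)^{1/3})$ iterations. It uses $\kappa$, but needs neither the combination nor the scales of the matrices. For $p\le\kappa^2$ the bound is optimal, up to logarithmic factors, among deterministic methods that evaluate one gradient per round and whose line searches return only an acceptable step length. In the same setting, $q$ gradients per round save at most a factor $\tilde O(q^{1/3})$. For diagonal scaling in $n$ variables, the complexity with one gradient per round is $\min\{n,(n\kappa)^{1/3},\kappa\}$, up to logarithmic factors, for all $n$ and $\kappa$.

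*Mathematics subject classification:* 65K05, 90C25, 90C60.

*Key words:* Unconstrained minimization, Multi-directional parallel method, Line search, Preconditioning, Oracle complexity.

## 1. Introduction

We consider the unconstrained problem

$$\min\ f(x), \tag{1.1}$$

where $f:R^n\to R$ is strongly convex and has continuous second derivatives. Its gradient, Hessian, minimizer and minimum are denoted by $g(x)$, $G(x)$, $x^*$ and $f^*$. A variable metric method moves from $x_k$ along $-Hg(x_k)$, where $H$ stands in for the inverse Hessian.

No single rule for choosing $H$ suits all problems. Phua [13] and Phua, Fan and Zeng [14] therefore gave different quasi-Newton matrices to $p$ processors, searched along the resulting directions simultaneously, and reported large savings. Xu and Yang [18] proved global and superlinear convergence for versions of this scheme that keep the lowest of a filtered set of trial points. Their theorems show that the guarantees of the BFGS method survive. They do not address the question that motivates the scheme: how much can be gained from $p$ matrices and $p$ parallel line searches?

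We study this question for fixed matrices. Let $H_1,\dots,H_p$ be symmetric positive semidefinite. Suppose that, for some unknown weights $w_i\ge0$,

$$H_w\preceq G(x)^{-1}\preceq\kappa H_w\quad\text{for all }x,\qquad H_w=\sum_{i=1}^p w_iH_i. \tag{1.2}$$

The $H_i$ may be frozen quasi-Newton matrices, subdomain solvers, or the *coordinate matrices* $e_ie_i^T$, $i=1,\dots,n$. In the last case the least $\kappa$ is the condition number under optimal diagonal scaling.

If $w$ were known, Nesterov's method [12] would halve the error in $O(\sqrt\kappa)$ steps. Keeping the lowest of $p$ exact line searches gives the bound $O(p\kappa)$. Moreover, any rule that moves along only one of the directions at a time can need $p/2$ steps when $\kappa=1$. An example is $f(x)=\frac12\sum_i(x_i-1)^2$ with the coordinate matrices, started at zero.

Several authors have tried to compete with the best weights. For linear systems, Bridson and Greif [1] combine preconditioners by subspace minimization, using one matrix-vector product per preconditioner in each iteration. Jambulapati et al. [7] compute a nearly optimal diagonal scaling by a randomized algorithm whose cost is proportional to $\kappa^{3/2}$, up to logarithms. They note that Jacobi scaling yields a solver with $O(\kappa)$ iterations, and ask whether $\sqrt\kappa$ is possible.

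For general functions and the coordinate matrices, Kunstner et al. [9] need $O(\sqrt n\,\kappa)$ accepted steps per halving, and Gao et al. [6] obtain $O(\kappa)$ asymptotically. The same class is studied in [16] for deterministic methods that only evaluate $f$ and $g$. Accelerated bounds for adaptive gradient methods, such as those in [17], involve the trace of a Hessian majorant and depend on the scales of the variables.

We count parallel rounds. A round consists of at most $q$ evaluations of $f$ and $g$, and at most $p$ inexact line searches, each of which returns only a step length. Methods are deterministic, and are given $\kappa$ and a bound on the initial error. The task is to halve that bound. Our results are as follows.

(i) With $q=1$, the number of rounds needed is at most
$$\tilde O\big(\sqrt\kappa+(p\kappa)^{1/3}\big). \tag{1.3}$$

(ii) For $p\le\kappa^2$, every method needs $\tilde\Omega(\sqrt\kappa+(p\kappa/q)^{1/3})$ rounds in the worst case over the dimension, the matrices and $f$. This holds even for quadratic $f$, and shows that (1.3) is optimal in this range.

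(iii) For the coordinate matrices and $q=1$, the complexity is $\tilde\Theta(\min\{n,(n\kappa)^{1/3},\kappa\})$ for all $n$ and $\kappa$.

(iv) Without the line searches, $p-1$ evaluations may be needed even for $\kappa=2$.

Thus, with one gradient per round, about $\sqrt\kappa$ matrices, and in general no more, can be combined at the speed that knowledge of $w$ would give. To our knowledge the term $(p\kappa)^{1/3}$ is new, both as an upper and as a lower bound. For diagonal scaling with $n=\kappa$, it replaces the bounds $n$ and $\kappa$ by $\kappa^{2/3}$.

Section 2 states the algorithm and section 3 proves (i). Section 4 constructs the difficult functions, and section 5 proves (ii)–(iv). Section 6 contains the conclusions. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide factors polylogarithmic in $p$ and $\kappa$. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|v\|_i=(v^TH_iv)^{1/2}$, $f_k=f(x_k)$ and $g_k=g(x_k)$.

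## 2. The Algorithm

The line searches are controlled by the two nonnegative remainders

$$R(x,s)=f(x+s)-f(x)-g(x)^Ts,\qquad D(x,s)=f(x)-f(x+s)+g(x+s)^Ts.$$

**Algorithm 2.1.**

*Step 1. Initialization.* Given $x_1$, $\Delta>0$ and $\kappa\ge1$, put
$$\Lambda=\ln(600p\kappa),\quad N=\big\lceil\max\{26\Lambda\sqrt\kappa,\ 9(\Lambda^2p\kappa)^{1/3}\}\big\rceil,\quad \eta=\frac{2\Delta}N,\quad\delta=\frac{\Delta}{800p}. \tag{2.1}$$
Set $z_1=0$, $\sigma_{1i}=0$ for all $i$, and $k=1$.

*Step 2. Form the parallel directions.* Put $v_k=z_k+g_k$ and $d_{ki}=-H_iv_k$ for $i=1,\dots,p$.

*Step 3. Search in parallel.* For each $i$ with $d_{ki}\ne0$, find $\alpha_{ki}>0$ such that
$$\eta/4\le R(x_k,\alpha_{ki}d_{ki})\le\eta, \tag{2.2}$$
and put
$$\hat\sigma_{ki}=\max\Big\{\sigma_{ki},\ \frac{4\eta}{\alpha_{ki}\|v_k\|_i}\Big\},\qquad \lambda_{ki}=\frac{\delta\exp(\|v_k\|_i/\hat\sigma_{ki})}{\hat\sigma_{ki}\|v_k\|_i}. \tag{2.3}$$
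If $d_{ki}=0$, put $\hat\sigma_{ki}=\sigma_{ki}$ and $\lambda_{ki}=0$.

*Step 4. Combine the directions.* Put
$$d_k=\frac1N\Big(x_1-x_k+\sum_{i=1}^p\lambda_{ki}d_{ki}\Big). \tag{2.4}$$

*Step 5. Move.* If $D(x_k,d_k)\le\eta$, take $\alpha_k=1$. Otherwise find $\alpha_k\in(0,1)$ with $\eta/4\le D(x_k,\alpha_kd_k)\le\eta$. Put $s_k=\alpha_kd_k$, $x_{k+1}=x_k+s_k$ and $y_k=g_{k+1}-g_k$.

*Step 6. Update.* Put
$$z_{k+1}=z_k+\alpha_kg_{k+1},\qquad\sigma_{k+1,i}^2=\hat\sigma_{ki}^2+\|y_k\|_i^2. \tag{2.5}$$
If $k<10N$, increase $k$ by one and return to step 2. Otherwise output the iterate with the lowest function value.

No winner is selected among the parallel searches. They serve to limit the weight of each direction before the directions are added. They need only function values, and the algorithm is unchanged if any $H_i$ is multiplied by a positive constant.

Several ingredients come from online learning. The sums of squares in (2.5) are of AdaGrad type [5], and exponential potentials are used in parameter-free learning [10]. Adding the outputs of several learners appears in [3]. The use of $g_k$ to predict $g_{k+1}$, in order to obtain acceleration, appears in [4] and [8]. What is new here is the control of the weights by the two line searches, and the resulting dependence on $p$.

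**Lemma 2.1.** *Under (1.2), each search in steps 3 and 5 can be completed with $O(\ln(2\kappa))$ trial step lengths.*

*Proof.* Let $d\ne0$ and $\omega=d^TH_w^{-1}d$, and let $\psi(\alpha)$ be $R(x,\alpha d)$ or $D(x,\alpha d)$. In both cases $\psi(0)=0$ and $\omega\alpha/\kappa\le\psi'(\alpha)\le\omega\alpha$. Hence $\psi$ is increasing, and
$$\frac{\alpha^2}\kappa\le\frac{\psi(\alpha)}{\psi(1)}\le\kappa\alpha^2,\qquad\frac{d\ln\psi}{d\ln\alpha}\le2\kappa.$$
The values of $\ln\alpha$ for which $\eta/4\le\psi(\alpha)\le\eta$ therefore form an interval of length at least $(\ln 2)/\kappa$. Once $\psi(1)$ is known, they are confined to a known interval of length $\ln(2\kappa)$. Bisection in $\ln\alpha$ finds one of them. ∎

## 3. Convergence of Algorithm 2.1

**Assumption 3.1.** *The function $f$ is twice continuously differentiable, $G(x)$ is positive definite, (1.2) holds for some $w\ge0$, and $f(x_1)-f^*\le\Delta$.*

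Under this assumption the following inequalities hold for all $x,s,s',v$, with $y=g(x+s)-g(x)$:

$$2w_iR(x,-\alpha H_iv)\le\alpha^2\|v\|_i^2, \tag{3.1}$$
$$\sum_i w_i\|y\|_i^2\le2D(x,s), \tag{3.2}$$
$$(x_1-x^*)^TH_w^{-1}(x_1-x^*)\le2\kappa\Delta, \tag{3.3}$$
$$y^Ts'\le R(x,s')+D(x,s). \tag{3.4}$$

Indeed, $w_iH_i\preceq H_w$ gives $w_iH_iH_w^{-1}H_i\preceq H_i$, and (3.1) follows from $G\preceq H_w^{-1}$. Inequality (3.2) is the standard one for smooth convex functions [12, Theorem 2.1.5], in the metric $H_w^{-1}$. Inequality (3.3) is strong convexity. Finally, (3.4) is a rearrangement of $f(x+s')\ge f(x+s)+g(x+s)^T(s'-s)$.

Inequality (3.4) explains the role of the parallel searches. A trial step $s'$ along one direction bounds the increase of slope in that direction caused by *any* step $s$ with a small remainder. This one-sided bound is all that the next lemma requires.

**Lemma 3.1.** *Let $r=\|v\|>0$ and $\xi=v^Ty/r\ge-1/2$. Then*
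$$\exp\Big(\frac{\|v+y\|}{\sqrt{1+\|y\|^2}}\Big)\le(1+\xi)e^r+200.$$

*Proof.* Put $t=\|y\|$ and let $r'$ be the exponent on the left. Then
$$r'\le\frac{r+t}{\sqrt{1+t^2}}\le\sqrt{r^2+1}.$$
If $r\le5$, then $e^{r'}\le e^{\sqrt{26}}<200$. For $r>5$ we show that $r'\le r+\ln(1+\xi)$.

Suppose that $t\ge1$. The middle expression above decreases in $t$ on $[1,\infty)$, so $r'\le(r+1)/\sqrt2\le r-\ln2$, which suffices.

Suppose that $t<1$. Then $\|v+y\|\le r+\xi+t^2/(2r)$, and the right-hand side is at least $9/2$. Also $(1+t^2)^{-1/2}\le1-t^2/4$. Since $|\xi|\le t$ and $\xi\ge-1/2$,
$$r'\le r+\xi+\frac{t^2}{10}-\frac{9t^2}8\le r+\xi-\xi^2\le r+\ln(1+\xi).\qquad∎$$

Define
$$\varphi_i(z,\sigma)=\delta\exp(\|z\|_i/\sigma),\qquad V_k=N(f_k-f^*)+\sum_i\varphi_i(z_k,\sigma_{ki})+z_k^T(x^*-x_1),$$
with the convention $0/0=0$. No other division by zero occurs, because $\sigma_{ki}=0$ implies $H_iz_k=0$. To see this by induction, note that $\sigma_{k+1,i}=0$ forces $\sigma_{ki}=0$ and $H_iv_k=H_iy_k=0$. Then $H_i$ annihilates $g_{k+1}=v_k+y_k-z_k$, and hence $z_{k+1}$.

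**Lemma 3.2.** *Let Assumption 3.1 hold and put $D_k=D(x_k,s_k)$. Then*
$$V_{k+1}\le V_k-(N-1)D_k-\alpha_k(f_k-f^*-\Delta/4). \tag{3.5}$$

*Proof.* We first show that, for every $i$,
$$\varphi_i(z_k+g_{k+1},\sigma_{k+1,i})\le\varphi_i(z_k,\sigma_{ki})-\lambda_{ki}d_{ki}^Tg_{k+1}+200\delta. \tag{3.6}$$
Note that $z_k+g_{k+1}=v_k+y_k$. If $d_{ki}=0$, then $\|v_k+y_k\|_i=\|y_k\|_i\le\sigma_{k+1,i}$. The left-hand side is then at most $e\delta$, and (3.6) holds.

Let $d_{ki}\ne0$. Inequality (3.4) and the two line search conditions give $\alpha_{ki}d_{ki}^Ty_k\le2\eta$. By (2.3),
$$\xi:=-\frac{d_{ki}^Ty_k}{\hat\sigma_{ki}\|v_k\|_i}\ge-\frac12.$$
Lemma 3.1, applied to $H_i^{1/2}v_k/\hat\sigma_{ki}$ and $H_i^{1/2}y_k/\hat\sigma_{ki}$, yields
$$\varphi_i(v_k+y_k,\sigma_{k+1,i})\le\varphi_i(v_k,\hat\sigma_{ki})-\lambda_{ki}d_{ki}^Ty_k+200\delta.$$
The convex function $\varphi_i(\cdot,\hat\sigma_{ki})$ has gradient $-\lambda_{ki}d_{ki}$ at $v_k$. Hence
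$$\varphi_i(v_k,\hat\sigma_{ki})\le\varphi_i(z_k,\hat\sigma_{ki})-\lambda_{ki}d_{ki}^Tg_k.$$
Since $\varphi_i$ is nonincreasing in $\sigma$, these two inequalities give (3.6).

Now $z_{k+1}=(1-\alpha_k)z_k+\alpha_k(z_k+g_{k+1})$. By convexity, (3.6), (2.4) and $200p\delta=\Delta/4$,
$$\sum_i\big[\varphi_i(z_{k+1},\sigma_{k+1,i})-\varphi_i(z_k,\sigma_{ki})\big]\le-Ng_{k+1}^Ts_k-\alpha_kg_{k+1}^T(x_k-x_1)+\frac{\alpha_k\Delta}4.$$
Adding the changes in the other two terms of $V_k$, we obtain
$$V_{k+1}-V_k\le-ND_k+\alpha_kg_{k+1}^T(x^*-x_k)+\alpha_k\Delta/4.$$
Convexity of $f$ gives
$$g_{k+1}^T(x^*-x_k)\le f^*-f_{k+1}+g_{k+1}^Ts_k=f^*-f_k+D_k.$$
As $\alpha_k\le1$, (3.5) follows. ∎

**Theorem 3.3.** *Under Assumption 3.1, Algorithm 2.1 returns a point $x$ with $f(x)-f^*\le\Delta/2$ after*
$$10N=O\big(\Lambda\sqrt\kappa+\Lambda^{2/3}(p\kappa)^{1/3}\big)$$
*iterations. If it is restarted from its output with $\Delta$ halved each time, it reaches accuracy $\epsilon<\Delta$ in $10N\lceil\log_2(\Delta/\epsilon)\rceil$ iterations.*

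*Proof.* Put $K=10N$ and suppose that $f_k-f^*>\Delta/2$ for all $k\le K$. In each iteration either $\alpha_k=1$, or $(N-1)D_k\ge(N-1)\eta/4\ge\Delta/4$. In both cases (3.5) gives $V_{k+1}\le V_k-\Delta/4$. Since $V_1\le N\Delta+p\delta$,
$$V_{K+1}<-N\Delta. \tag{3.7}$$

We now bound $V_{K+1}$ from below. By (2.2) and (3.1), whenever $d_{ki}\ne0$,
$$w_i\Big(\frac{4\eta}{\alpha_{ki}\|v_k\|_i}\Big)^2\le32\eta.$$
Induction on (2.3) and (2.5) gives $w_i\sigma_{K+1,i}^2\le32\eta+\sum_{k\le K}w_i\|y_k\|_i^2$. Summing over $i$ and using (3.2) and $D_k\le\eta$, we find
$$\sum_iw_i\sigma_{K+1,i}^2\le32p\eta+2K\eta\le64\Delta(1+p/N). \tag{3.8}$$

Let $\rho=\max_i\|z_{K+1}\|_i/\sigma_{K+1,i}$ and $Q=12\sqrt{\kappa(1+p/N)}$. The Cauchy–Schwarz inequality, (3.3) and (3.8) give $|z_{K+1}^T(x^*-x_1)|\le Q\Delta\rho$. Therefore
$$V_{K+1}\ge\delta e^\rho-Q\Delta\rho\ge-Q\Delta\ln(800pQ).$$
Since $Q\le17\sqrt{p\kappa}$, we have $\ln(800pQ)\le3\Lambda/2$. By (2.1),
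$$\big(Q\ln(800pQ)\big)^2\le324\Lambda^2\kappa+\frac{324\Lambda^2p\kappa}N\le\Big(\frac{324}{676}+\frac{324}{729}\Big)N^2<N^2.$$
Thus $V_{K+1}>-N\Delta$, which contradicts (3.7). The statement on restarts is immediate. ∎

After step 6, the point $x_{k+1}$ may be replaced by any point with a lower function value, since this only decreases $V_{k+1}$. Ordinary quasi-Newton steps can therefore be interleaved without loss of the bound.

## 4. A Family of Quadratic Functions

The classical lower bounds [11], [12] use a tridiagonal quadratic written in a hidden orthonormal basis. An arbitrary basis would destroy the effect of diagonal scaling. We construct bases in which the large curvatures and the small curvatures belong to different sets of coordinates. We then show that this property survives a small perturbation of the basis.

Fix integers $L\ge b\ge1$ and $h\ge32b^2$. Put $m=2bh$ and $J=L(b+1)$, and let $n\ge Lm$.

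A *group* consists of index sets $C_0\supset C_1\supset\dots\supset C_b$ with $|C_j|=m_j=m-jh$, together with signs $\varepsilon_i=\pm1$ for $i\in C_0$. The sets $E_j=C_{j-1}\setminus C_j$, $1\le j\le b$, are its *cells*. Let $\zeta_j$ have entries $\varepsilon_i\sqrt m/m_j$ on $C_j$ and zero elsewhere, and put $\zeta_{-1}=0$. Since $\zeta_j^T\zeta_{j'}=m/m_j$ for $0\le j\le j'$, the vectors
$$a_j=(\zeta_j-\zeta_{j-1})/\gamma_j,\qquad j=0,\dots,b,$$
are orthonormal, where
$$\gamma_0=1,\qquad\gamma_j^2=\frac m{m_j}-\frac m{m_{j-1}}\ge\frac1{2b}\quad(j\ge1),\qquad\sum_{j=1}^b\gamma_j^2=1. \tag{4.1}$$
A direct calculation gives
$$\frac{(a_j)_i}{\gamma_j}=\frac{\varepsilon_i}{\sqrt m}\times\begin{cases}1,&i\in C_j,\\-m_j/h,&i\in E_j,\ j\ge1,\end{cases} \tag{4.2}$$
and all other entries of $a_j$ vanish.

A *pattern* is a list of $L$ groups with disjoint index sets. Its matrix $A$ is the $n\times J$ matrix whose columns are the vectors $a_0,\dots,a_b$ of the first group, then those of the second, and so on. We index the entries of $\xi\in R^J$ accordingly, put $t_{lj}=\xi_{lj}/\gamma_j$, and define a symmetric tridiagonal matrix $T$ by
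$$\xi^TT\xi=b\sum_{l=1}^L\sum_{j=1}^b(t_{lj}-t_{l,j-1})^2+\sum_{l=1}^{L-1}(t_{l+1,0}-t_{lb})^2. \tag{4.3}$$
Each $t_{lj}$ occurs in at most two terms, so (4.1) gives $\|T\|\le8b^2$.

For any $n\times J$ matrix $U$ with orthonormal columns $u_1,\dots,u_J$, define
$$f_U(x)=\tfrac12x^TG_Ux-u_1^Tx,\qquad G_U=UTU^T+(I-UU^T)+\mu I,\qquad\mu=\frac1{8L^2}. \tag{4.4}$$

**Lemma 4.1.** *The number $\Delta=f_U(0)-\min f_U$ does not depend on $U$. If $u_J^Tx=0$, then $f_U(x)-\min f_U>\Delta/2$.*

*Proof.* We have $\Delta=\frac12e_1^T(T+\mu I)^{-1}e_1$. Taking $x=U\xi$ with all $t_{lj}$ equal to $\theta$ gives $f_U(x)=\mu L\theta^2-\theta$. Hence $\Delta\ge1/(4\mu L)=2L$.

If $u_J^Tx=0$, then $\xi=U^Tx$ has $t_{Lb}=0$. Up to sign, $t_{1,0}$ is then the sum of all the differences in (4.3). The Cauchy–Schwarz inequality gives $t_{1,0}^2\le(2L-1)\xi^TT\xi$. Therefore
$$f_U(x)\ge\frac{t_{1,0}^2}{2(2L-1)}-t_{1,0}>-L\ge-\frac\Delta2.\qquad∎$$

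**Lemma 4.2.** *Let $A$ be the matrix of a pattern, let $P$ be the diagonal projector onto the union of its cells, and put $M=I+b^2P$. If $\|U-A\|\le1/(10b)$, then*
$$\frac{M}{9L^2}\preceq G_U\preceq22M,\qquad\frac12\le(G_U)_{ii}\le2\quad\text{for all }i. \tag{4.5}$$
*In particular, $f_U$ satisfies (1.2) for the coordinate matrices with $\kappa=200L^2$.*

*Proof.* First let $\xi=A^Tx$. By (4.2), $t_{lj}-t_{l,j-1}$ involves only the entries of $x$ in the cells $E_j$ and, if $j\ge2$, $E_{j-1}$ of group $l$. Its coefficients have modulus at most $2b/\sqrt m$, so their squares sum to at most $4b$. Each cell occurs in at most two such differences. Thus the first part of (4.3) is at most $8b^2\|Px\|^2$.

Again by (4.2), within group $l$,
$$|t_{l0}|\le\|x_{C_0}\|,\qquad|t_{lb}|\le\|x_{C_b}\|/\sqrt2+\sqrt{b/2}\,\|x_{E_b}\|,$$
where a subscript denotes restriction to an index set. So the second part of (4.3) is at most $5\|x\|^2+2b^2\|Px\|^2$. Hence $ATA^T\preceq10M$. Since $\|T\|\,\|U-A\|^2\le0.08$,
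$$UTU^T\preceq2ATA^T+0.16I, \tag{4.6}$$
and $G_U\preceq22M$ follows.

For $x=e_i$, at most two differences in each part of (4.3) are nonzero. These differences, and all the $t_{lj}$, have modulus at most $2b/\sqrt m$. Therefore
$$(ATA^T)_{ii}\le\frac{(2b+2)4b^2}m\le\frac14,\qquad\|A^Te_i\|^2\le\frac{8b^2}m\le\frac18.$$
The first bound and (4.6) give $(G_U)_{ii}\le2$. The second gives
$$(G_U)_{ii}\ge1-\|U^Te_i\|^2\ge1-(8^{-1/2}+0.1)^2\ge1/2.$$

It remains to bound $G_U$ from below. Now let $\xi=U^Tx$, and define $\bar\xi_{lj}=\gamma_jt_{l0}$. Then $\|\bar\xi\|^2\le2\|x\|^2$. Since $(t_{lj}-t_{l0})^2\le b\sum_{j'}(t_{lj'}-t_{l,j'-1})^2$, (4.1) gives $\|\xi-\bar\xi\|^2\le\xi^TT\xi$. Consequently
$$\|x-U\bar\xi\|^2+\mu\|x\|^2\le x^TG_Ux.$$
The vector $A\bar\xi$ is a combination of the vectors $\zeta_b$ of the groups, so $PA\bar\xi=0$. It follows that
$$\|Px\|\le\|x-U\bar\xi\|+\frac{\sqrt2}{10b}\|x\|.$$
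Using $b\le L$, we obtain
$$x^TMx\le2b^2\|x-U\bar\xi\|^2+1.04\|x\|^2\le9L^2x^TG_Ux.$$
This proves (4.5). For the last assertion take $H_w=(22M)^{-1}$, which is diagonal. ∎

## 5. The Optimality Property

We first specify the class of methods. A method is given $n$, the matrices $H_i$, $\kappa$ and $\Delta$, and starts at $x_1=0$. In each round it submits, as a deterministic function of the earlier answers:

- at most $q$ arbitrary points, at which it receives $f$ and $g$;
- at most $p$ line searches, each specified by a point $x$, a direction $d=H_iv\ne0$ and a level $\eta>0$, and answered by some $\alpha>0$ with $\eta/4\le R(x,\alpha d)\le\eta$.

Computation between rounds is unrestricted. The method must output a point with $f(x)-f^*\le\Delta/2$, for every $f$ satisfying Assumption 3.1 and all admissible answers.

Let $\mathcal C(p,q,\kappa)$ be the least number of rounds that suffices, in the worst case over $n$ and the matrices. Let $\mathcal C_{\rm diag}(n,q,\kappa)$ be the least number for the coordinate matrices. Both are at least one, since no output serves both of the functions $\frac12\|x\pm e_1\|^2$ with $\Delta=1/2$.

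We use the matrix Freedman inequality (Theorem 1.2 of [15]).

**Theorem 5.1.** *Let $X_1,\dots,X_J$ be a martingale difference sequence of symmetric $n\times n$ matrices, and let $\mathbb E_{j-1}$ denote expectation conditional on the past. Suppose that $\lambda_{\max}(X_j)\le\beta$ and $\|\sum_j\mathbb E_{j-1}X_j^2\|\le\sigma^2$ almost surely. Then, for $t>0$,*
$$\Pr\Big\{\lambda_{\max}\Big(\sum_jX_j\Big)\ge t\Big\}\le n\exp\Big(-\frac{t^2/2}{\sigma^2+\beta t/3}\Big).$$

The next lemma shows that the basis can be hidden from a given method while staying close to a pattern. Randomness is used only to prove that such a basis exists.

**Lemma 5.2.** *Let $\ell=\log_2(2n)$, $h\ge6400qb^2\ell^2$ and $n\ge2Lm$. Consider a deterministic method that uses no line searches and stops within $J-1$ rounds. Then there are a pattern and a matrix $U$ with orthonormal columns such that $\|U-A\|\le1/(10b)$ and the output of the method on $f_U$ is orthogonal to $u_J$.*

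*Proof.* We may assume that the method is defined for every sequence of answers and runs exactly $J-1$ rounds. We count its output as the point of round $J$. In this proof the columns of $A$ are numbered $a_1,\dots,a_J$.

*The construction.* At step $j$, the points of rounds $1,\dots,j$ and the vectors $u_1,\dots,u_{j-1}$ are known. Let $\Pi_j$ be the orthogonal projector onto their span. We choose $a_j$ as described below and put
$$c_j=\Pi_ja_j,\qquad u_j=\frac{a_j-c_j}{\|a_j-c_j\|}.$$
The points of round $j$ will thus be orthogonal to $u_j,\dots,u_J$. Since $T$ is tridiagonal, (4.4) shows that the value and gradient of $f_U$ at these points depend only on $u_1,\dots,u_j$. So round $j$ can now be answered, and this determines the points of round $j+1$. All answers agree with the final $f_U$, and the output is orthogonal to $u_J$.

If step $j$ begins group $l$, let $C_0$ consist of the $m$ unused indices $i$ with the smallest entries $(\Pi_j)_{ii}$. Let $P_l$ be the diagonal projector onto $C_0$. At least $n/2$ indices are unused, and $\operatorname{tr}\Pi_j\le2qJ$. Hence
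$$\operatorname{tr}(P_l\Pi_j)\le4qJm/n\le4qb.$$
Each later step raises the rank of the projector by at most $2q$. Throughout the group, therefore,
$$\operatorname{tr}(P_l\Pi_j)\le6qb. \tag{5.1}$$

At the first step of a group, consider uniformly random signs. They give $\mathbb E\,a_ja_j^T=P_l/m$. At a later step, consider a uniformly random choice of the next cell from the current index set, whose size is $m'>m/2$. With the signs removed, $a_j$ is then a unit vector on that set with exchangeable entries and sum zero. Its second moment matrix is $1/(m'-1)$ times the projector onto the vectors on that set with sum zero.

In both cases $\mathbb E\,a_ja_j^T\preceq2P_l/m$, and (5.1) gives $\mathbb E\|c_j\|^2\le6q/h$. We make the random choice conditional on the event
$$\|c_j\|^2\le\beta:=12q/h,$$
which has probability at least $1/2$. As $\beta<1$, the vector $u_j$ is well defined. Writing $l(j)$ for the group of step $j$, we have under this conditional law
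$$\mathbb E_{j-1}c_jc_j^T\preceq\frac4m\Pi_jP_{l(j)}\Pi_j. \tag{5.2}$$

*The sum of the expectations.* We use the dyadic decomposition of Rademacher and Menshov. Fix a unit vector $x$ and put $\Pi_0=0$. For a dyadic interval $I=\{r2^s+1,\dots,(r+1)2^s\}$ contained in $\{1,\dots,J\}$, let
$$x^I=(\Pi_{(r+1)2^s}-\Pi_{r2^s})x.$$
The projectors are nested, so the vectors $x^I$ for intervals of one length are orthogonal components of $x$. There are at most $\ell$ lengths, and hence $\sum_I\|x^I\|^2\le\ell$.

Each $\Pi_jx$ is a sum of at most $\ell$ of the vectors $x^I$. Since the groups are disjoint,
$$\sum_j\|P_{l(j)}\Pi_jx\|^2\le(b+1)\ell\sum_l\sum_I\|P_lx^I\|^2\le2b\ell^2.$$
With (5.2), this shows that for every outcome
$$\Big\|\sum_j\mathbb E_{j-1}c_jc_j^T\Big\|\le\frac{4\ell^2}h\le\frac{\beta\ell^2}3. \tag{5.3}$$

*The distance from the pattern.* Put $X_j=c_jc_j^T-\mathbb E_{j-1}c_jc_j^T$. Then $\lambda_{\max}(X_j)\le\beta$ and $\mathbb E_{j-1}X_j^2\preceq\beta\,\mathbb E_{j-1}c_jc_j^T$. Apply Theorem 5.1 with $\sigma^2=\beta^2\ell^2/3$ and $t=\beta\ell^2$. The resulting probability is at most $n\exp(-3\ell^2/4)<1$. By (5.3), there is an outcome for which $W=[c_1,\dots,c_J]$ satisfies
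$$\|W\|^2\le\frac43\beta\ell^2=\frac{16q\ell^2}h\le\frac1{400b^2}.$$
Let $S=\operatorname{diag}(\|a_j-c_j\|)$. Then $US=A-W$ and $\|I-S\|\le\max_j\|c_j\|\le\|W\|$. Thus
$$\|U-A\|=\|U(I-S)-W\|\le2\|W\|\le\frac1{10b}.\qquad∎$$

We can now state the main result.

**Theorem 5.3.** *There are absolute constants $K_1,K_2>0$ such that the following holds for all positive integers $n,p,q$ and all $\kappa\ge1$. Put*
$$n'=\frac n{q\log_2^2(2n)},\qquad p'=\frac p{q\log_2^2(2p)}.$$
*Then*
$$K_1\min\{n',(n'\kappa)^{1/3},\kappa\}\le\mathcal C_{\rm diag}(n,q,\kappa)\le K_2\min\{n,(n\kappa)^{1/3},\kappa\}\ln^2(600n\kappa), \tag{5.4}$$
$$K_1\Big(\sqrt\kappa+\min\{(p'\kappa)^{1/3},\kappa\}\Big)\le\mathcal C(p,q,\kappa)\le K_2\Big(\sqrt\kappa+(p\kappa)^{1/3}\Big)\ln^2(600p\kappa). \tag{5.5}$$

*Proof. Upper bounds.* An iteration of Algorithm 2.1 takes one round for step 3 and, by Lemma 2.1, $O(\ln(2\kappa))$ rounds for step 5. Theorem 3.3 therefore gives the upper bound in (5.5). With $p=n$ it also gives the term $(n\kappa)^{1/3}$ in (5.4) when $n\ge\sqrt\kappa$. When $n<\sqrt\kappa$, the minimum on the right of (5.4) is $n$.

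The terms $\kappa$ and $n$ come from standard methods after a Jacobi scaling, as in [7]. One round of line searches along the $e_i$ with $\eta=1$ returns steps with $w_i/2\le\alpha_i^2\le2\kappa w_i$. After the $i$-th variable is divided by $\alpha_i$, all eigenvalues of the Hessian lie in $[1/(2\kappa),2\kappa]$. Nesterov's method [12] then needs $O(\kappa)$ evaluations.

In these variables the ball of radius $2\sqrt{\kappa\Delta}$ about $x_1$ contains $x^*$, and $f-f^*\le16\kappa^2\Delta$ on it. After $k$ evaluations, the center of gravity method reduces this bound by a factor $O((1-1/e)^{k/n})$ [2, Theorem 2.1]. So $O(n\ln(2\kappa))$ evaluations also suffice.

*Lower bound in (5.4).* Put $\nu=n'/26000$. If $\nu<1$ or $\kappa<200$, the bound follows from $\mathcal C_{\rm diag}\ge1$. Otherwise take
$$L=\Big\lfloor\min\{\nu,\sqrt{\kappa/200}\}\Big\rfloor,\qquad b=\Big\lfloor\min\{L,(\nu/L)^{1/3}\}\Big\rfloor,\qquad h=\lceil6400qb^2\ell^2\rceil,$$
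where $\ell=\log_2(2n)$. Then $L\ge b\ge1$ and $2Lm=4Lbh\le26000q\ell^2Lb^3\le n$.

Suppose that a method stops within $J-1$ rounds, and give it the number $\Delta$ of Lemma 4.1. Answer every line search by $\alpha=\sqrt\eta/\|d\|$. This rule does not depend on $f$, so it turns the method into one without line searches. Let $U$ be the matrix that Lemma 5.2 provides for it.

By Lemma 4.2, $f_U$ satisfies Assumption 3.1. The line search answers are admissible, because $d$ is a multiple of some $e_i$ and
$$R(x,\alpha d)=\tfrac12\eta\,(G_U)_{ii}\in[\eta/4,\eta].$$
By Lemma 4.1 the method fails on $f_U$. Hence
$$\mathcal C_{\rm diag}\ge J=L(b+1)\ge\min\{L^2,(\nu L^2)^{1/3}\}.$$
Since $L\ge\frac12\min\{\nu,\sqrt{\kappa/200}\}$ and $\nu\ge1$, the lower bound in (5.4) follows.

*Lower bound in (5.5).* We first show that $\mathcal C$ is at least a constant multiple of $\sqrt\kappa$. We may assume $\kappa\ge400$. Take all $H_i=I$, $b=1$ and $L=\lfloor\sqrt{\kappa/400}\rfloor$.

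On $f_U$, a line search along $d$ can be simulated by an evaluation at the point $d$, since $d^TG_Ud=2(g(d)^Td-f_U(d))$. Apply Lemma 5.2 with $q+p$ in place of $q$, with the least permitted $h$, and with $n$ sufficiently large. As $I\preceq M\preceq2I$, (4.5) shows that $G_U$ has condition number at most $\kappa$. By Lemma 4.1, $\mathcal C\ge2L$.

Also $\mathcal C(p,q,\kappa)\ge\mathcal C_{\rm diag}(p,q,\kappa)$. If $p'\ge\sqrt\kappa$, then $p'\ge(p'\kappa)^{1/3}$, and (5.4) supplies the second term in (5.5). If $p'<\sqrt\kappa$, that term is smaller than $\sqrt\kappa$. ∎

The lower bound in (5.4) also holds if Wolfe searches along $-e_ie_i^Tg$ are allowed, with sufficient decrease constant at most $1/2$ and curvature constant at least $3/4$. By (4.5), the step length $1/2$ is always acceptable on $f_U$, so these searches need reveal nothing.

Finally, the line searches cannot be dispensed with.

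**Theorem 5.4.** *Let $p=n\ge2$, let the $H_i$ be the coordinate matrices, and let $\kappa=2$ and $\Delta=1$. A deterministic method without line searches needs at least $n-1$ evaluations of $f$ and $g$, even if $f$ is quadratic and $f^*$ is known.*

*Proof.* Suppose that the method evaluates at $x^1,\dots,x^{n-2}$ and outputs $x^{n-1}$. We perform Gaussian elimination with partial pivoting on these vectors as they arrive.

Subtract from $x^j$ a combination of $r_1,\dots,r_{j-1}$ so that it vanishes at the earlier pivots. If the result is zero, or if $j=n$, take instead a coordinate vector with an unused index. Choose an entry of largest modulus as the new pivot, and scale it to one to obtain $r_j$.

With the coordinates numbered in pivot order, $Y=[r_1,\dots,r_n]$ is unit lower triangular with entries of modulus at most one. So $Y^{-1}$ is unit lower triangular with entries of modulus at most $2^n$, and its $j$-th row is known once $r_1,\dots,r_j$ are. For a large number $\Gamma$ depending only on $n$, define
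$$f(x)=\frac12\sum_{j=1}^n\omega_j\theta_j^2-\mathbf 1^Tx,\qquad\theta=Y^{-1}x,\qquad\omega_j=\Gamma^{n-j}\quad(j<n),$$
where $\mathbf 1$ is the vector of ones and $\omega_n$ is fixed below. At $x^j$ we have $\theta_i=0$ for $i>j$. The value and gradient there are thus determined by $r_1,\dots,r_j$, and the construction is consistent.

Now $\mathbf 1^Tx=\sum_j(\mathbf 1^Tr_j)\theta_j$, with $|\mathbf 1^Tr_j|\le n$ and $\mathbf 1^Tr_n=1$. For large $\Gamma$,
$$\tau:=\sum_{j<n}\frac{(\mathbf 1^Tr_j)^2}{2\omega_j}\le\frac{n^3}\Gamma<\frac12.$$
Take $\omega_n=1/(2-2\tau)\le1$. Then $f(0)=0$ and $f^*=-1$. The output has $\theta_n=0$, so its value is at least $-\tau>-1/2$, and the method fails.

It remains to check (1.2). With $F=\operatorname{diag}(\omega_j)$, we have $F^{-1/2}GF^{-1/2}=Z^TZ$, where $Z=F^{1/2}Y^{-1}F^{-1/2}$. The matrix $Z$ has unit diagonal, and its other entries have modulus at most $2^n\Gamma^{-1/2}$. For large $\Gamma$ the condition number of $Z^TZ$ is at most $2$. ∎

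## 6. Conclusions

We have measured what parallel line searches along $p$ fixed variable metric directions can achieve. The directions can be combined so that the error bound is halved in $\tilde O(\sqrt\kappa+(p\kappa)^{1/3})$ rounds, where $\kappa$ is the condition number under the best nonnegative combination of the matrices. For $p\le\kappa^2$, no deterministic method in the model of section 5 does better with one gradient per round, apart from logarithmic factors. When $p$ exceeds $\sqrt\kappa$ by a polynomial factor, the line searches reduce the number of gradients needed by a polynomial factor.

The upper bound assumes that the matrices stay fixed between restarts and that $\kappa$ and $\Delta$ are given. It does not cover matrices that are updated at every iteration, as they are in [18]. The lower bounds do not cover randomized methods, or line searches that report their function values. The complexity for general matrices with $p>\kappa^2$ remains open, as does the question whether $q$ gradients per round can actually gain the factor $q^{1/3}$.
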